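\documentclass[12pt,leqno]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\R{\mathbb{R}}
\def\ep{\varepsilon}
\def\tr{\operatorname{tr}}
\def\dive{\operatorname{div}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}

\title{Mean Field Games of Controls:\\
A Short Proof of the Cardaliaguet--Lehalle Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the existence theorem of Cardaliaguet and
Lehalle for Mean Field Games (MFG) of controls with a possibly degenerate
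diffusion. The setting is theirs: a monotone running cost, a separated drift, a
unique and continuous optimal feedback with linear growth, $C^2$ bounds on the
data which are uniform in the measure, and an initial density with a second
moment. We make two points explicit: closed balls of the control space are
compact, and the space gradient of the Hamiltonian grows at most linearly in the
momentum.

The proof applies Kakutani's theorem to the pair made of the value function and
the density, and solves the Kolmogorov equation by the Hahn--Banach theorem. It
needs no approximate game, no regularized Kolmogorov equation and no theory of
viscosity solutions with measurable dependence on time.
\end{abstract}

\section{Introduction}

When many traders liquidate their positions together, the price reacts to the
speed at which they trade. Each of them therefore cares about what the others
do, and not only about where they stand. In the theory of Mean Field Games,
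initiated by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines
\cite{HMC}, such models are called \emph{extended MFG} \cite{GPV,GV} or
\emph{MFG of controls}. Their unknowns are a value function $u$, the law $m_t$
of the states, and the joint law $\mu_t$ of the states and the controls.

Cardaliaguet and Lehalle \cite[Theorem 5.1]{CL} proved that, under a
monotonicity condition and uniform bounds on the data, an equilibrium exists
even if the diffusion degenerates. Later results cover other classes of
problems: classical solutions for a nondegenerate diffusion \cite{K1,K2,BS},
weak solutions of potential games \cite{GMP}, or Lagrangian equilibria of first
order aggregative games \cite{BGP}. The probabilistic approach is described in
\cite[Section 4.6]{CD}. We know of no other proof of the theorem of \cite{CL} in
its own generality.

The original argument looks for a fixed point in the curve $(\mu_t)$, and this
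raises two difficulties. The first is compactness: one needs a modulus of
continuity for $t\mapsto Du(t,\cdot)$ which does not depend on $(\mu_t)$. It is
obtained in \cite[Lemma 5.4]{CL} from Barles' stability theorem for $L^1$
viscosity solutions \cite{B}. The second is that the drift in the Kolmogorov
equation is discontinuous. The equation is regularized a first time to solve it,
through a stochastic differential equation, classical solutions and the maximum
principle. It is regularized a second time to get a single-valued map for
Schauder's theorem. A last compactness argument leads from the approximate game
to the true one.

We dispense with these steps. Our unknown is the pair $(u,m)$. The measure
$\mu_t$ is a continuous function of $(t,u(t,\cdot),m_t)$, so that its regularity
in time requires no estimate. The Kolmogorov equation is solved as it stands:
the function $e^{\lambda t}$ is a supersolution for large $\lambda$, and the
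Hahn--Banach theorem places a nonnegative solution below it. Lastly, the
solutions of this linear equation form a convex set. Kakutani's theorem then
gives an exact equilibrium, and the question of their uniqueness never arises.

Several ingredients come from earlier work. The treatment of the relation
defining $\mu_t$ at a fixed time follows \cite[Lemma 5.2]{CL}, where the
uniqueness argument is credited to Carmona and Delarue \cite{CD}; we reprove it
in a few lines. For nondegenerate diffusions, Kobeissi \cite{K1,K2} deduces the
time regularity of $\mu$ from that of $(Du,m)$, and Bongini and Salvarani
\cite{BS} take $(u,m)$ as the unknown of a fixed point problem. Kakutani's
theorem is a familiar tool for MFG with degenerate noise \cite{La,CSS}. The
existence of solutions to Kolmogorov equations under a one-sided bound on the
divergence is known, and usually proved by approximation \cite{F,LBL,BCC}. Our
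argument is a variant of the classical method of existence by duality (used in a
Hilbert setting in \cite{F}), in which Kato's inequality provides the sign and
the upper bound of the solution.

Section \ref{sec:model} states the theorem and Section \ref{sec:proof} proves
it. Like the original proof, ours starts from the standard Lipschitz and
semi-concavity estimates for the Hamilton--Jacobi equation. They are used
without proof in \cite{CL}; for completeness we check them in Appendix
\ref{sec:app}.

\section{The Mean Field Game System of Controls}\label{sec:model}

The state of an agent lies in $\R^d$. His control lies in a metric space
$(A,\delta_A)$ \emph{whose closed balls are compact}, for instance a closed
subset of a Euclidean space; we fix a point $\alpha_0\in A$. We write $\cP_1$
for the Borel probability measures with a finite first moment, and ${\bf d}_1$
for the Monge--Kantorovich distance. Given a curve $(\mu_t)$ in
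$\cP_1(\R^d\times A)$ with first marginals $(m_t)$, the agent minimizes
\[
\mathbb E\Big[\int_0^T L(t,X_t,\alpha_t;\mu_t)\,dt+g(X_T,m_T)\Big],\qquad
dX_t=b(t,X_t,\alpha_t;\mu_t)\,dt+\sqrt2\,\sigma(t,X_t)\,dW_t .
\]
Set $a=\sigma\sigma^T$ and
\begin{equation}\label{eq:H}
H(t,x,p;\nu)=\sup_{\alpha\in A}\{-p\cdot b(t,x,\alpha;\nu)-L(t,x,\alpha;\nu)\},
\end{equation}
and let $\alpha^*(t,x,p;\nu)$ be the maximizer. Equilibria are described by the
following system on $(0,T)\times\R^d$, where $\sharp$ denotes the image of a
measure:
\begin{align}
&-\partial_tu-\tr(aD^2u)+H(t,x,Du;\mu_t)=0, && u(T,\cdot)=g(\cdot,m_T),
\label{eq:HJ}\\
&\partial_tm-\textstyle\sum_{i,j}\partial_{ij}(a_{ij}m)
-\dive\big(mD_pH(t,x,Du;\mu_t)\big)=0, && m_0=\bar m_0,\label{eq:K}\\
&\mu_t=\big(id,\alpha^*(t,\cdot,Du(t,\cdot);\mu_t)\big)\sharp m_t .
\label{eq:mu}
\end{align}
By a solution we mean a triple $(u,m,\mu)$ with the following properties. The
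function $u$ is bounded, continuous, Lipschitz in $x$ uniformly in $t$, and
solves \eqref{eq:HJ} in the viscosity sense. The curve $m$ is continuous in
$\cP_1(\R^d)$, each $m_t$ has a density (also denoted $m_t$), and \eqref{eq:K}
holds in the sense of distributions. Relation \eqref{eq:mu} holds for every
$t\in[0,T]$.

We work under the following assumptions.
\begin{enumerate}
\item\label{h:reg} The maps $g:\R^d\times\cP_1(\R^d)\to\R$ and
$\sigma:[0,T]\times\R^d\to\R^{d\times D}$ are continuous, and their $C^2$ norms
in $x$ are bounded independently of the other variable.
\item\label{h:b} The drift splits as
$b(t,x,\alpha;\nu)=b_0(t,x,\nu)+b_1(t,x,\alpha)$.
\item\label{h:mon} Whenever $\nu_1,\nu_2\in\cP_1(\R^d\times A)$ share their
first marginal,
\[
\int\big(L(t,x,\alpha;\nu_1)-L(t,x,\alpha;\nu_2)\big)\,
d(\nu_1-\nu_2)(x,\alpha)\ge0 .
\]
\item\label{h:alpha} The supremum in \eqref{eq:H} is attained at exactly one
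point $\alpha^*(t,x,p;\nu)$. The map $\alpha^*$ is continuous, and for each
$r>0$ there is $C_r$ with
$\delta_A(\alpha_0,\alpha^*(t,x,p;\nu))\le C_r(1+|x|)$ when $|p|\le r$.
\item\label{h:H} $H$ is continuous, convex in $p$ and of class $C^2$ in $(x,p)$.
For each $r>0$, it is bounded on $\{|p|\le r\}$ together with its first and
second derivatives in $(x,p)$, uniformly in $(t,x,\nu)$. Moreover
$|D_xH|\le C(1+|p|)$ for some constant $C$.
\item\label{h:m} $\bar m_0$ is a probability density with
$\int|x|^2\bar m_0<\infty$.
\end{enumerate}
Note that $D_pH$ is continuous in all its variables, since the difference
quotients of $H$ converge to it uniformly for bounded $p$.

\begin{Theorem}[Cardaliaguet--Lehalle]\label{th:main}
Assume that the closed balls of $A$ are compact and that Assumptions
\ref{h:reg}--\ref{h:m} hold. Then \eqref{eq:HJ}--\eqref{eq:mu} has a solution
for which $t\mapsto\mu_t$ is continuous from $[0,T]$ to $\cP_1(\R^d\times A)$.
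If $\bar m_0$ is bounded, then $m\in L^\infty((0,T)\times\R^d)$.
\end{Theorem}

Here are the standard facts on the Hamilton--Jacobi equation from which we
start.

\begin{Proposition}\label{prop:HJ}
Under Assumptions \ref{h:reg} and \ref{h:H}, there are a constant $M$ and a
modulus $\omega$ with the following property. For every continuous curve
$(\mu_t)$ and every $m_T\in\cP_1(\R^d)$, problem \eqref{eq:HJ} has a unique
viscosity solution which is bounded, continuous and uniformly Lipschitz in $x$.
It satisfies
\[
|u|\le M,\qquad |Du|\le M,\qquad D^2u\le M I_d,\qquad
|u(t,x)-u(s,x)|\le\omega(|t-s|).
\]
\end{Proposition}

\begin{Remark}[Comparison with the statement in \cite{CL}]
Our wording differs in three places.

(a) In \cite{CL}, $H$ is said to be bounded in $C^2$. Read globally in $p$, this
implies Assumption \ref{h:H} (and even $b=0$). The proof there uses bounds which
are local in $p$, together with the conclusion of Proposition \ref{prop:HJ}.
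Section \ref{sec:proof} uses exactly the same information: the growth condition
on $D_xH$ serves only to prove the proposition.

(b) We need neither the continuity of $\bar m_0$ nor the invertibility of
$\alpha\mapsto b$. Solutions in \cite{CL} have $m\in L^\infty$. This requires a
bounded $\bar m_0$, because $m_t\to\bar m_0$ weakly as $t\to0$.

(c) The compactness of the balls of $A$ is tacit in \cite{CL}: the proof of
Lemma 5.2 there uses that a bound on second moments defines a compact subset of
$\cP_1(\R^d\times A)$. It cannot simply be dropped. Take $d=1$, $A=(0,1)$,
$b=\alpha$, $\sigma=g=0$ and
\[
L(\alpha;\nu)=-\sqrt{1-\alpha}
+\int\big(\alpha\sqrt{\alpha'}-\alpha'\sqrt\alpha\big)\,d\nu(x',\alpha').
\]
The kernel is antisymmetric, so Assumption \ref{h:mon} holds with equality.
Assumptions \ref{h:alpha} and \ref{h:H} hold because $\partial_\alpha L$ maps
$(0,1)$ onto $\R$ with a slope at least $1/4$. By uniqueness for \eqref{eq:HJ},
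a solution with $\mu$ continuous would have $Du=0$. Hence
$\mu_t=m_t\otimes\delta_\alpha$ with
$0=\partial_\alpha L(\alpha;\mu_t)
=\frac1{2\sqrt{1-\alpha}}+\frac{\sqrt\alpha}2$, which is impossible.
\end{Remark}

\section{Existence of an Equilibrium}\label{sec:proof}

We use the Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}: a
set-valued map from a nonempty compact convex subset of a Hausdorff locally
convex space to itself has a fixed point if its graph is closed and its values
are nonempty and convex. The single-valued case is the Schauder--Tychonoff
theorem.

\subsection{Two compact sets}

Let $\cV$ be the set of $M$-Lipschitz functions $v:\R^d\to[-M,M]$ such that
$v-\frac M2|x|^2$ is concave. It is convex, and compact for the local uniform
convergence. We put $Dv=0$ on the null set where $v$ is not differentiable. For
$v\in\cV$, consider the operator
\[
\cL_{t,v,\nu}\psi=\tr\big(a(t,x)D^2\psi\big)-D_pH(t,x,Dv(x);\nu)\cdot D\psi .
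\]
There is $\lambda>0$, independent of $(t,v,\nu)$, such that
\begin{equation}\label{eq:lambda}
|\cL_{t,v,\nu}\psi|\le\lambda(|D\psi|+|D^2\psi|),\qquad\text{and}\qquad
\int\cL_{t,v,\nu}\psi\,dx\le\lambda\int\psi\,dx
\quad\text{if }0\le\psi\in C_c^\infty(\R^d).
\end{equation}
The first inequality is clear. For smooth $v$, integration by parts turns the
left-hand side of the second into
\[
\int\Big(\sum_{i,j}\partial_{ij}a_{ij}+\tr D^2_{xp}H
+\tr(D^2_{pp}H\,D^2v)\Big)\psi\,dx,
\]
and the bracket is bounded above since $D^2_{pp}H\ge0$ and $D^2v\le MI_d$. The
general case follows, because the mollifications of $v$ belong to $\cV$ and
their gradients converge a.e.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and
$w_\ep=\langle x\rangle^2e^{-\ep\langle x\rangle}$. There is $c=c(d)$ with
$|Dw_\ep|+|D^2w_\ep|\le c\,w_\ep$ for $0<\ep\le1$. Set
$R=e^{c\lambda T}\int\langle x\rangle^2\bar m_0$, and let $\cM$ be the set of
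probability measures $m$ on $\R^d$ such that
\begin{equation}\label{eq:M}
\int\langle x\rangle^2dm\le R,\qquad
m(U)\le ke^{\lambda T}|U|+\int(\bar m_0-k)^+dx
\quad\text{for all open }U\text{ and integers }k\ge1.
\end{equation}
This set is convex and contains $\bar m_0$. It is compact in $\cP_1(\R^d)$, by
the moment bound and the lower semicontinuity of the left-hand sides. Its
elements are absolutely continuous (let $|U|\to0$, then $k\to\infty$). If
$\bar m_0\le k$, their densities are at most $ke^{\lambda T}$.

We give the space $E$ of finite signed measures on $\R^d$ the norm
\[
\|m\|_*=\sup\Big\{\int\psi\,dm:\ \psi\in C_c^\infty(\R^d),\
|\psi|+|D\psi|+|D^2\psi|\le1\Big\}.
\]
As $\|m-m'\|_*\le{\bf d}_1(m,m')$, the two distances define the same topology on
the compact set $\cM$.

The next observation lets us pass to the limit in both \eqref{eq:K} and
\eqref{eq:mu}.

\begin{Lemma}\label{lem:grad}
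Let $v_n\to v$ in $\cV$ and $m_n\to m$ in $\cM$. There are random variables
$X_n$, $X$ with laws $m_n$, $m$ such that $(X_n,Dv_n(X_n))\to(X,Dv(X))$ almost
surely.
\end{Lemma}

\begin{proof}
Skorokhod's representation theorem provides variables with these laws such that
$X_n\to X$ a.s. The laws have densities, so that a.s.\ each $v_n$ is
differentiable at $X_n$ and $v$ is differentiable at $X$. By semi-concavity,
\[
v_n(y)\le v_n(X_n)+Dv_n(X_n)\cdot(y-X_n)+\tfrac M2|y-X_n|^2
\qquad\forall y\in\R^d.
\]
Any cluster point $p$ of the bounded sequence $Dv_n(X_n)$ thus satisfies
$v(y)\le v(X)+p\cdot(y-X)+\frac M2|y-X|^2$ for all $y$, which forces $p=Dv(X)$.
\end{proof}

\subsection{The law of the controls at a fixed time}

\begin{Lemma}\label{lem:F}
For $(t,v,m)\in[0,T]\times\cV\times\cM$, the equation
$\nu=(id,\alpha^*(t,\cdot,Dv;\nu))\sharp m$ has a unique solution $\nu=F(t,v,m)$
in $\cP_1(\R^d\times A)$. The map $F$ is continuous.
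\end{Lemma}

\begin{proof}
Call $\Psi(t,v,m,\nu)$ the right-hand side. By Assumption \ref{h:alpha}, it
belongs to
\[
\cN=\Big\{\nu\in\cP_1(\R^d\times A):\
\int\big(|x|^2+\delta_A(\alpha_0,\alpha)^2\big)\,d\nu\le(1+2C_M^2)R\Big\}.
\]
Since closed balls are compact, $\cN$ is a compact convex set for the weak
convergence of measures, which agrees on $\cN$ with the ${\bf d}_1$ convergence.
Now $\Psi(t,v,m,\nu)$ is the law of $(X,\alpha^*(t,X,Dv(X);\nu))$ when $X$ has
law $m$. By Lemma \ref{lem:grad}, $\Psi$ is therefore continuous on
$[0,T]\times\cV\times\cM\times\cN$, and the Schauder--Tychonoff theorem gives a
solution.

Let $\nu_1,\nu_2$ be two solutions. By Assumptions \ref{h:b} and \ref{h:alpha},
$\alpha_i(x)=\alpha^*(t,x,Dv(x);\nu_i)$ is the only minimizer of
$\ell_i(x,\cdot)=Dv(x)\cdot b_1(t,x,\cdot)+L(t,x,\cdot;\nu_i)$. Assumption
\ref{h:mon} reads
\[
0\le\int(\ell_1-\ell_2)\,d(\nu_1-\nu_2)
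=\int\Big(\big[\ell_1(x,\alpha_1)-\ell_1(x,\alpha_2)\big]
+\big[\ell_2(x,\alpha_2)-\ell_2(x,\alpha_1)\big]\Big)dm .
\]
Both brackets are negative where $\alpha_1\ne\alpha_2$. Hence
$\alpha_1=\alpha_2$ $m$-a.e., and $\nu_1=\nu_2$. Finally $F$ is continuous,
because its graph $\{\nu=\Psi(t,v,m,\nu)\}$ is closed and $\cN$ is compact.
\end{proof}

\subsection{Solving the Kolmogorov equation by duality}

Given $u\in C([0,T],\cV)$ and a continuous curve $(\mu_t)$, write
$\cL_t=\cL_{t,u(t,\cdot),\mu_t}$. We solve \eqref{eq:K} in the integrated form
\begin{equation}\label{eq:weak}
\int\psi\,m_t=\int\psi\,\bar m_0+\int_0^t\!\!\int(\cL_s\psi)\,m_s\,dx\,ds
\qquad\forall t\in[0,T],\ \forall\psi\in C_c^\infty(\R^d),
\end{equation}
which contains the initial condition and implies the equation in the sense of
distributions.

\begin{Lemma}\label{lem:K}
Equation \eqref{eq:weak} has a solution such that $m_t\in\cM$ and
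$\|m_t-m_s\|_*\le\lambda|t-s|$ for all $s,t\in[0,T]$.
\end{Lemma}

\begin{proof}
In the first two steps we replace $\bar m_0$ by a function $\rho$ with
$0\le\rho\le\min\{1,\bar m_0\}$.

\emph{Step 1: a solution between $0$ and $e^{\lambda t}$.} For
$\varphi\in C_c^\infty([0,T)\times\R^d)$ and $f\in L^1((0,T)\times\R^d)$, set
\[
P\varphi=-\partial_t\varphi-\cL_t\varphi,\qquad
S(f)=\iint e^{\lambda t}f^+\,dx\,dt .
\]
Let $\theta$ be smooth and convex, with $\theta=0$ on $(-\infty,0]$ and
$0\le\theta'\le1$. The test function $\psi=\theta(\varphi)$ is nonnegative, and
$P\psi=\theta'(\varphi)P\varphi-\theta''(\varphi)|\sigma^TD\varphi|^2
\le(P\varphi)^+$. By \eqref{eq:lambda},
\[
\int\psi(0,x)\,dx=\iint e^{\lambda t}(-\partial_t\psi-\lambda\psi)
\le\iint e^{\lambda t}P\psi\le S(P\varphi).
\]
Letting $\theta(r)\to r^+$ and using $0\le\rho\le1$, we find
\[
\int\rho(x)\varphi(0,x)\,dx\le S(P\varphi).
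\]
Applied to $\pm\varphi$, this shows that
$P\varphi\mapsto\int\rho\,\varphi(0,\cdot)$ is a well-defined linear form on a
subspace of $L^1$. It is dominated by the sublinear functional $S$, so the
Hahn--Banach theorem extends it to a linear form $\Lambda\le S$ on $L^1$. For
$f\ge0$ we have $0=-S(-f)\le\Lambda(f)\le\iint e^{\lambda t}f$. Hence $\Lambda$
is represented by a function $m$ with $0\le m\le e^{\lambda t}$, and
\[
\iint m\,P\varphi=\int\rho\,\varphi(0,\cdot)
\qquad\forall\varphi\in C_c^\infty([0,T)\times\R^d).
\]

\emph{Step 2: values at every time, moment and mass.} Take
$\varphi=\chi(t)\psi(x)$, with $\psi$ in a countable dense family of test
functions. This gives \eqref{eq:weak}, with datum $\rho$, and
$0\le m_t\le e^{\lambda T}$ for $t$ outside a null set. At the remaining times,
define $m_t$ as a weak-$*$ cluster point in $L^\infty$ of $m_s$, as $s\to t$
outside this null set. The right-hand side of \eqref{eq:weak} is continuous in
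$t$, so both properties now hold for all $t$.

As $m$ is bounded and $w_\ep$ is integrable together with its first two
derivatives, a cut-off allows $\psi=w_\ep$ in \eqref{eq:weak}. We have
$|\cL_sw_\ep|\le c\lambda w_\ep$. Gronwall's lemma, followed by $\ep\to0$,
yields
\[
\int\langle x\rangle^2m_t\le e^{c\lambda T}\int\langle x\rangle^2\rho .
\]
In particular the masses are bounded. Testing with $\psi(x/n)$, where
$\psi(0)=1$, and letting $n\to\infty$, we get $\int m_t=\int\rho$.

\emph{Step 3: summation.} Let $m^j$ be the solution just built for
$\rho^j=\min\{(\bar m_0-j)^+,1\}$, $j\ge0$, and note that
$\sum_{j\ge k}\rho^j=(\bar m_0-k)^+$. Then $m_t=\sum_jm^j_t$ is a probability
density and solves \eqref{eq:weak}. It satisfies \eqref{eq:M}: the moment bounds
add up, each of the first $k$ terms is at most $e^{\lambda T}$, and the others
have total mass $\int(\bar m_0-k)^+$. The bound on $\|m_t-m_s\|_*$ follows from
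\eqref{eq:weak} and \eqref{eq:lambda}.
\end{proof}

\subsection{The fixed point}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\cK$ be the set of pairs $(u,m)$ such that, for all $s,t\in[0,T]$,
\[
u(t,\cdot)\in\cV,\qquad\|u(t,\cdot)-u(s,\cdot)\|_\infty\le\omega(|t-s|),\qquad
m_t\in\cM,\qquad\|m_t-m_s\|_*\le\lambda|t-s| .
\]
It is nonempty and convex. By Ascoli's theorem it is compact in the metrizable
locally convex space $C([0,T]\times\R^d)\times C([0,T],E)$, where the first
factor carries the local uniform convergence.

For $(u,m)\in\cK$, the curve $\mu_t=F(t,u(t,\cdot),m_t)$ is continuous by Lemma
\ref{lem:F}. Let $\Phi(u,m)$ be the set of $(\tilde u,\tilde m)\in\cK$ such that
\begin{itemize}
\item $\tilde u$ solves \eqref{eq:HJ} for this curve $(\mu_t)$, with terminal
value $g(\cdot,m_T)$;
\item $\tilde m$ solves \eqref{eq:weak} for the operators
$\cL_{t,u(t,\cdot),\mu_t}$.
\end{itemize}
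This set is nonempty by Proposition \ref{prop:HJ} and Lemma \ref{lem:K}. It is
convex, because $\tilde u$ is unique and the condition on $\tilde m$ is affine.

To see that the graph of $\Phi$ is closed, let $(u^n,m^n)\to(u,m)$ and
$(\tilde u^n,\tilde m^n)\to(\tilde u,\tilde m)$ in $\cK$, with
$(\tilde u^n,\tilde m^n)\in\Phi(u^n,m^n)$. The map $F$ is uniformly continuous
on its compact domain, so $\mu^n_t\to\mu_t$ uniformly in $t$. Hence
$H(t,x,p;\mu^n_t)\to H(t,x,p;\mu_t)$ locally uniformly, and also
$g(x,m^n_T)\to g(x,m_T)$. Viscosity solutions are stable under local uniform
convergence \cite[Section 6]{CIL}, so $\tilde u$ solves \eqref{eq:HJ}. Next, for
each $s$ and each $\psi\in C_c^\infty(\R^d)$, Lemma \ref{lem:grad} applied to
$u^n(s,\cdot)$ and $\tilde m^n_s$ gives, by continuity of $D_pH$ and bounded
convergence,
\[
\int\big(\cL_{s,u^n(s,\cdot),\mu^n_s}\psi\big)\,\tilde m^n_s\ \longrightarrow\
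\int\big(\cL_{s,u(s,\cdot),\mu_s}\psi\big)\,\tilde m_s .
\]
These integrals are bounded uniformly in $n$ and $s$, so \eqref{eq:weak} passes
to the limit. Thus $(\tilde u,\tilde m)\in\Phi(u,m)$.

The Kakutani--Fan--Glicksberg theorem now gives $(u,m)\in\Phi(u,m)$. With the
continuous curve $\mu_t=F(t,u(t,\cdot),m_t)$, equations \eqref{eq:HJ} and
\eqref{eq:K} hold by definition of $\Phi$, and \eqref{eq:mu} holds at every time
by definition of $F$. If $\bar m_0$ is bounded then so is $m$, since
$m_t\in\cM$.
\end{proof}

\section{Conclusion}

Under the assumptions of Section \ref{sec:model}, semi-concavity enters the
existence proof at two places. It bounds the divergence of the drift on one
side, which is enough to solve the Kolmogorov equation by duality. It also makes
the law of $(X,Dv(X))$ depend continuously on $v$ and on the absolutely
continuous law of $X$. Monotonicity and the separated form of the drift are used
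once, for the uniqueness in Lemma \ref{lem:F}. Any other condition giving this
uniqueness can therefore replace Assumptions \ref{h:b} and \ref{h:mon}.

\appendix
\section{Proof of Proposition \ref{prop:HJ}}\label{sec:app}

The method is classical, and the test function for semi-concavity goes back to
Ishii and Lions \cite{IL}. Let $\pi_N$ be the projection onto $\{|p|\le N\}$. We
first consider \eqref{eq:HJ} with the Hamiltonian
$h(t,x,p)=H(t,x,\pi_N(p);\mu_t)$, which is continuous, uniformly Lipschitz in
$p$, and satisfies $|D_xh|\le C(1+|p|)$. Constants denoted by $C$ depend only on
$d$, $T$ and the bounds in Assumptions \ref{h:reg} and \ref{h:H}. We write $g$
for $g(\cdot,m_T)$.

\paragraph{A common computation.}
Let $c_1,\dots,c_k$ be nonzero integers and let $u_1,\dots,u_k$ be bounded on
$(0,T]\times\R^d$. Assume that $u_i$ is an upper semicontinuous subsolution if
$c_i>0$, and a lower semicontinuous supersolution if $c_i<0$. Let $Q\ge0$ be a
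polynomial on $(\R^d)^k$, and set $\phi=(\delta^2+Q)^{1/2}$ and
$K(t)=K_0e^{\gamma(T-t)}$, with $\delta,\gamma>0$ and $K_0\ge1$. Suppose that
\begin{equation}\label{eq:goal}
\sum_ic_iu_i(t,x_i)\le K(t)\,\phi(x_1,\dots,x_k)
\end{equation}
holds for $t=T$ but fails somewhere. Put
$\Theta=K\phi+\eta\sum_i\langle x_i\rangle+\eta/t$. For small $\eta\in(0,1)$,
the function $\sum_ic_iu_i-\Theta$ has a positive maximum, at a point where
$0<t<T$. For each $\ep>0$, the theorem on sums \cite[Theorem 8.3]{CIL} (with
time reversed) provides elements $(\tau_i,D_{x_i}\Theta,Y_i)$ of the closed
parabolic superjets of the $c_iu_i$ at this point, such that
$\sum_i\tau_i=\partial_t\Theta$ and
$\operatorname{diag}(Y_i)\le D^2\Theta+\ep(D^2\Theta)^2$. The one-sided bound on
time derivatives required by that theorem comes from the equation, which also
gives
\[
-\tau_i-\tr(a(t,x_i)Y_i)+c_ih(t,x_i,D_{x_i}\Theta/c_i)\le0 .
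\]
Let $\Sigma$ be the matrix obtained by stacking the $\sigma(t,x_i)$, and let
$p_i=KD_{x_i}\phi/c_i$. We sum over $i$, let $\ep\to0$ and use
$D^2\phi\le D^2Q/(2\phi)$:
\[
\gamma K\phi\le\frac K{2\phi}\tr(\Sigma^TD^2Q\,\Sigma)
-\sum_ic_ih(t,x_i,p_i)+C_N\eta,
\]
with $C_N$ independent of $\eta$. Assume that, at the maximum point,
\begin{equation}\label{eq:check}
\tr(\Sigma^TD^2Q\,\Sigma)\le CQ\qquad\text{and}\qquad
-\sum_ic_ih(t,x_i,p_i)\le CK\phi .
\end{equation}
For $\gamma=2C+1$ we get $\delta\le K\phi\le C_N\eta$, which is absurd for small
$\eta$. So \eqref{eq:check} propagates \eqref{eq:goal} from $t=T$ to all
$t\in(0,T]$.

\paragraph{Comparison, existence and the Lipschitz bound.}
Take $(c_1,c_2)=(1,-1)$ and $Q=|x_1-x_2|^2$. The trace in \eqref{eq:check} is
$2|\sigma(t,x_1)-\sigma(t,x_2)|^2$, while $p_1=p_2$ and $|p_1|\le K$. Hence
\eqref{eq:check} holds. If a $K_0$-Lipschitz function lies above $u_1(T,\cdot)$
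and below $u_2(T,\cdot)$, we obtain, as $\delta\to0$,
\[
u_1(t,x_1)-u_2(t,x_2)\le K_0e^{\gamma T}|x_1-x_2| .
\]
For $x_1=x_2$ this is a comparison principle. The functions $g\pm C(T-t)$ are a
classical supersolution and subsolution, so Perron's method
\cite[Section 4]{CIL} gives a continuous solution $u$ between them. Taking
$u_1=u_2=u$ shows that $u$ is Lipschitz in $x$, with a constant $M_1$ independent
of $N$, $\mu$ and $m_T$. A function with Lipschitz constant at most $N$ solves
the truncated equation if and only if it solves \eqref{eq:HJ}. This proves
existence and uniqueness. From now on $N=M_1+1$.

\paragraph{Continuity in time.}
Let $v_\ep$ be the mollification of $u(s,\cdot)$ at scale $\ep$. Then
$|v_\ep-u(s,\cdot)|\le C\ep$, $|Dv_\ep|\le M_1$ and $|D^2v_\ep|\le C/\ep$.
Comparison on $(0,s]$ with $v_\ep\pm C\big(\ep+(1+\ep^{-1})(s-t)\big)$, followed
by the choice $\ep=(s-t)^{1/2}$, gives $|u(t,x)-u(s,x)|\le C(s-t)^{1/2}$ for
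$t<s$. In particular $u$ extends continuously to $t=0$.

\paragraph{Semi-concavity.}
Take $u_i=u$, $(c_1,c_2,c_3)=(1,1,-2)$ and $Q=|\xi|^4+|\zeta|^2$, where
$\xi=x_1-x_2$ and $\zeta=x_1+x_2-2x_3$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
|f(x_1)+f(x_2)-2f(x_3)|\le C\big(\|Df\|_\infty+\|D^2f\|_\infty\big)\sqrt Q .
\end{equation}
For $f=g$, this gives \eqref{eq:goal} at $t=T$ with $K_0=C$. For
$f=\sigma(t,\cdot)$, it gives
\[
\tr(\Sigma^TD^2Q\,\Sigma)\le12|\xi|^2|\sigma(t,x_1)-\sigma(t,x_2)|^2
+2|\sigma(t,x_1)+\sigma(t,x_2)-2\sigma(t,x_3)|^2\le CQ .
\]
We have $p_1=r+q$, $p_2=r-q$ and $p_3=r$, with $r=K\zeta/\phi$ and
$q=2K|\xi|^2\xi/\phi$. At the maximum point, the Lipschitz bound gives
$|p_i|\le M_1+\eta<N$, so the truncation is inactive. Omitting $t$, convexity in
$p$ and \eqref{eq:taylor} yield
\begin{align*}
-\sum_ic_ih(x_i,p_i)&\le2h(x_3,r)-h(x_1,r)-h(x_2,r)
-\big(D_ph(x_1,r)-D_ph(x_2,r)\big)\cdot q\\
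&\le C\sqrt Q+C|\xi|\,|q|\le CK\phi .
\end{align*}
So \eqref{eq:check} holds, and \eqref{eq:goal} follows. With $x_3=(x_1+x_2)/2$
and $\delta\to0$, it reads $u(t,x_1)+u(t,x_2)-2u(t,x_3)\le C|x_1-x_2|^2$. This
is the bound $D^2u\le MI_d$.\qed

\end{document}
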